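# Optimal periodic locomotion for a long worm with asymmetric dry friction: an exact logarithmic speed limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper maximizes the average velocity of a long one-dimensional worm over all periodic gaits. Each piece has mass $m$, each actuator has force at most $f_u$ and excursion at most $L$, and the forward and backward dry friction forces satisfy $0<f_{fw}\le f_{bw}$. For a continuous worm of any length, the supremum of the average velocity is exactly

$$
\sqrt{\frac{f_uL}{2m}}\left(1+\ln\frac{f_{fw}+f_{bw}}{2f_{fw}}\right).
$$

For a chain of $N$ pieces, the same formula is asymptotically exact as $N$ and $f_u/f_{bw}$ tend to infinity at a fixed friction ratio. With an explicit correction, it is an upper bound for every chain. The limit is approached by gaits whose work per unit distance also approaches its minimum. Travelling waves of the continuous worm are strictly slower whenever $f_{fw}<f_{bw}$, by a factor that is unbounded as the asymmetry grows.

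## I. Introduction

A legless animal moves by changing its shape, and its scales or bristles make it easier to slide forward than backward. Its muscles have limited strength and its body has limited extension. A basic question is how fast such a body can crawl, and whether the familiar peristaltic wave is the best way to do so.

The worm with two pieces has been studied in depth; see Chernousko [2] and the book of Zimmermann, Zeidis and Behn [3]. Hyun and Verriest [1] imposed the force bound and the excursion bound together. They optimized velocity and power within a class of symmetric gaits having a prescribed sequence of sliding modes.

For longer worms, Figurina [4] treated the time-optimal motion of a chain with unbounded interaction forces. Keller and Falkovitz [5] bounded the tension and density of a continuous worm, constructed travelling waves, and determined the fastest wave form. Fang et al. [6] optimized the phase differences between segments. Agostinelli, Alouges and DeSimone [7] derived peristaltic waves as optimal gaits under a small-deformation assumption. To our knowledge, the top speed of a long inertial worm under the two constraints of [1] has not been determined when the gait is unrestricted.

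Here we determine that speed, with no assumption on the period, symmetry or sequence of modes. It grows like the logarithm of the friction asymmetry, while the speed of travelling waves stays bounded. The gaits we construct consist of nested waves running in both directions.

The proof reduces the mechanics to an estimate for a singular integral. Such estimates originate with Burkholder [8]. The constant we need appears in the work of Vasyunin and Volberg [9] and of Bañuelos and Osękowski [10], and we do not claim it as new. We also borrow the heat martingale representation [11] and the method of laminates [10], [12]. The new ingredients are the reduction itself, in which the response to friction cancels exactly, its transfer to a discrete chain, and the conversion of laminates into exact gaits. The transfer needs a separate argument, because the semi-discrete estimates of [13] do not cover operators that mix a discrete and a continuous direction.

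We first describe the model. Second, we define the performance indices and state the results. Third, we prove the upper bounds, construct the gaits and compare them with travelling waves. Lastly, we evaluate the formulas on an example.

## II. Modeling

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $N$, $m$ | Number of pieces and mass of a piece |
| $x_i$, $v_i$, $f_i$ | Displacement, velocity and friction force of piece $i$ |
| $d_i$, $\sigma_i$ | Stretch and tension of the actuator between pieces $i$ and $i+1$ |
| $f_u$, $L$ | Bounds on actuator force and excursion |
| $\rho$, $\eta$ | The ratios $f_{fw}/f_{bw}$ and $f_u/f_{bw}$ |
| $p$ | The fraction $\rho/(1+\rho)\in(0,\tfrac12]$ |
| $c$ | The velocity scale $\sqrt{f_uL/(2m)}$ |
| $\Psi$ | The constant $1+\ln\frac{1+\rho}{2\rho}=1+\ln\frac1{2p}$ |
| $y_+$, $y_-$ | Positive and negative parts of $y$ |

### A. Configuration space

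The *chain* consists of $N\ge2$ equal pieces on a line. Displacements are measured from a configuration in which every actuator is at the middle of its range. With $v_i=\dot x_i$ and $d_i=x_{i+1}-x_i$, the dynamics are

$$
m\dot v_i=\sigma_i-\sigma_{i-1}+f_i,\qquad \sigma_0=\sigma_N=0. \tag{1}
$$

The forces are measurable, the velocities are absolutely continuous, and (1) holds almost everywhere. The two piece worm of [1] is the case $N=2$.

The *continuous worm* replaces the index by $s\in[0,N]$, where $N$ is any positive number. Mass and friction are then taken per unit of $s$. The displacement $x(s,t)$ is of class $H^1$ on bounded time intervals, $v=x_t$, $d=x_s$, and

$$
mv_t=\sigma_s+f,\qquad \sigma(0,t)=\sigma(N,t)=0. \tag{2}
$$

We read (2) weakly: $\iint(mv\psi_t-\sigma\psi_s+f\psi)=0$ for every smooth $\psi$ on $[0,N]\times\mathbb R$ with compact support.

### B. Friction model

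Assume $0<f_{fw}\le f_{bw}$. The friction is $-f_{fw}$ during forward sliding and $f_{bw}$ during backward sliding. At rest it may take any value between these two, as in Coulomb's law. Equivalently,

$$
f=(f_{fw}+f_{bw})(h-p),\qquad
\begin{cases}
h=0&\text{if }v>0,\\
0\le h\le1&\text{if }v=0,\\
h=1&\text{if }v<0.
\end{cases} \tag{3}
$$

We call $h$ the *anchoring weight*. In particular, $hv\le0$.

### C. Periodic motion and physical constraints

A *gait* is a solution of (1) or (2), with the friction law (3), in which $v,d,\sigma,f$ have a common period $T>0$ and

$$
|\sigma|\le f_u,\qquad |d|\le L/2 \tag{4}
$$

throughout the body. The period is free.

## III. Optimization

### A. Performance index

Let $X$ be the distance travelled in one period. The first index is the average velocity $V=X/T$. The second is $W/X$, where $W$ is the energy lost to friction in one period. For the chain, $W$ equals the net work of the actuators, and

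$$
W=Nf_{fw}X+(f_{fw}+f_{bw})\sum_i\int_0^T(v_i)_-\,dt. \tag{5}
$$

For the continuous worm the sum becomes an integral. Thus $W/X\ge Nf_{fw}$ whenever $X>0$.

### B. Optimal control problem

We consider two problems.

1. Maximize $V$ over all gaits, and find the work needed to approach that speed.
2. Maximize $V$ over travelling waves, and compare the answers.

**Theorem 1 (chain).**

*(a) For every $N\ge2$ and $\eta>0$, every gait satisfies*

$$
V\le c\left(\Psi+\frac1\eta\right).
$$

*(b) For every $\varepsilon\in(0,\frac12)$ there are $N_0$ and $\eta_0$, depending only on $\rho$ and $\varepsilon$, such that every chain with $N\ge N_0$ and $\eta\ge\eta_0$ has a gait with*

$$
V\ge c(\Psi-\varepsilon),\qquad W/X\le(1+\varepsilon)Nf_{fw}. \tag{6}
$$

*Hence, for fixed $\rho$, $\sup V/c\to\Psi$ as $N,\eta\to\infty$ at any relative rate.*

**Theorem 2 (continuous worm).** *For every length $N>0$ and every $\eta>0$,*

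$$
\sup V=c\,\Psi.
$$

*Gaits satisfying (6) exist for every $\varepsilon\in(0,\frac12)$.*

A *travelling wave* is a motion of the continuous worm on the whole line $s\in\mathbb R$ in which $v,d,\sigma,f$ are periodic functions of $s-wt$ for some constant $w$. It obeys (3), (4) and the differential equation in (2).

**Theorem 3 (travelling waves).** *The supremum of $V$ over travelling waves is $2c/(1+\rho)$. This equals $c\Psi$ if $\rho=1$ and is strictly smaller if $\rho<1$. The ratio of $c\Psi$ to it tends to infinity as $\rho\to0$.*

In the proofs we choose units in which $m=1$, $f_u=1$ and $L=2$, so that $c=1$. We write $a$ and $b$ for the scaled values of $f_{fw}$ and $f_{bw}$. Then $p=a/(a+b)$.

### C. Solution to the first problem

The solution has five steps.

1. STEP 1: Separate the responses to actuation and friction.
2. STEP 2: Bound the speed of the continuous worm.
3. STEP 3: Transfer the bound to the chain.
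4. STEP 4: Construct a pattern of nested waves.
5. STEP 5: Convert the pattern into a gait.

#### STEP 1

Let $\mathbb T$ be a rectangular torus with coordinates $(s,t)$, and let $\langle\cdot\rangle$ denote the average over it. Put $\Delta=\partial_s^2+\partial_t^2$. Define $\Delta^{-1}$ by Fourier series, with the constant mode sent to zero, and set

$$
\mathcal R=2\partial_s\partial_t\Delta^{-1}.
$$

This operator is a contraction on $L^2(\mathbb T)$.

**Lemma 1.** *Suppose that $v\in L^2(\mathbb T)$, $|d|\le1$, $|\sigma|\le1$, $0\le h\le1$, and, in distributions,*

$$
v_s=d_t,\qquad v_t=\sigma_s+(a+b)(h-p). \tag{7}
$$

*Then $\langle h\rangle=p$ and*

$$
v=\langle v\rangle-\mathcal RA+r,\qquad |A|\le1,\qquad
\langle hr\rangle=0,\qquad \langle|\nabla r|^2\rangle\le ab. \tag{8}
$$

*Proof.* Averaging the second equation gives $\langle h\rangle=p$. Put $f=(a+b)(h-p)$. By (7),

$$
\Delta v=\partial_s\partial_t(d+\sigma)+f_t.
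$$

The decomposition follows with $A=-(d+\sigma)/2$ and $r=\partial_t\Delta^{-1}f$.

The operator $\partial_t\Delta^{-1}$ is skew-adjoint, so $\langle fr\rangle=0$. Since $\langle r\rangle=0$, we get $\langle hr\rangle=0$. Finally, Parseval's identity gives

$$
\langle|\nabla r|^2\rangle\le\langle f^2\rangle\le(a+b)^2p(1-p)=ab.\qquad\blacksquare
$$

The response $r$ to friction need not be small. The identity $\langle hr\rangle=0$ is what makes our bounds independent of the length of the worm.

#### STEP 2

The next lemma is a form of the sharp estimates in [8]–[10]. We prove the version that we use.

**Lemma 2.** *Let $|A|\le1$, and let $H\in L^2(\mathbb T)$ be nonnegative with $\langle H\rangle=p\in(0,\frac12]$. Then*

$$
\langle H\,\mathcal RA\rangle+\langle H(1-H)\rangle\le p\Psi. \tag{9}
$$

*Proof.* We first show that

$$
\langle(\mathcal RA-k)_+^2\rangle\le2e^{-k-1}\qquad(k\ge-1). \tag{10}
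$$

By mollification we may assume that $A$ is smooth. Let $\partial_1,\partial_2$ be the derivatives along $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$, so that $\partial_1^2-\partial_2^2=2\partial_s\partial_t$. Let $Z$ be Brownian motion on $\mathbb T$ with uniform initial distribution. Let $B^1,B^2$ be its driving components in these two directions. Fix $S>0$, put $P_\tau=e^{\tau\Delta/2}$, and define

$$
M^j_\tau=\int_0^\tau(\partial_jP_{S-u}A)(Z_u)\,dB^j_u,\qquad g=M^1-M^2.
$$

By Itô's formula, $F_\tau=P_{S-\tau}A(Z_\tau)$ equals $F_0+M^1_\tau+M^2_\tau$. The martingales $F$ and $g$ have the same quadratic variation, and $|F|\le1$. Hence every stopping time $\tau\le S$ satisfies

$$
\mathbb E[(g_S-g_\tau)^2\mid\mathcal F_\tau]\le1. \tag{11}
$$

Fix $k\ge-1$ and put $Y=g_S-k$. The path of $g$ is continuous and starts at $0\le k+1$. If it does not reach $k+1$ by time $S$, then $Y<1$, so $Y_+(Y_+-2)\le0$. Otherwise, condition at the first hitting time. Then $Y$ has conditional mean $1$ and, by (11), conditional variance at most $1$. Since

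$$
Y_+(Y_+-2)\le(Y-1)^2-1,
$$

the two cases together give $\mathbb EY_+^2\le2\mathbb EY_+$.

Thus $\Gamma(k)=\mathbb E(g_S-k)_+^2$ satisfies $\Gamma'\le-\Gamma$ on $[-1,\infty)$. Also $\Gamma(-1)\le\mathbb E(g_S+1)^2\le2$. Therefore $\Gamma(k)\le2e^{-k-1}$.

For smooth $\psi$, Itô's isometry gives

$$
\mathbb E[g_S\psi(Z_S)]
=\int_0^S\langle\partial_1P_uA\,\partial_1P_u\psi-\partial_2P_uA\,\partial_2P_u\psi\rangle\,du
=\langle\psi\,\mathcal R(1-e^{S\Delta})A\rangle.
$$

So $\mathbb E[g_S\mid Z_S]=\big(\mathcal R(1-e^{S\Delta})A\big)(Z_S)$. Jensen's inequality and the limit $S\to\infty$ prove (10).

Since $H\ge0$, we have $H(\mathcal RA-k)\le H^2+\frac14(\mathcal RA-k)_+^2$. By (10), the left side of (9) is at most $p(k+1)+\frac12e^{-k-1}$. Choose $k+1=\ln\frac1{2p}\ge0$. $\blacksquare$

*Upper bound in Theorem 2.* Reflect the gait at $s=0$, extending $v,h$ evenly and $d,\sigma$ oddly. By the weak form of (2), the extended fields satisfy (7) on

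$$
\mathbb T=(\mathbb R/2N\mathbb Z)\times(\mathbb R/T\mathbb Z).
$$

Moreover, $\langle v\rangle=V$. Multiply (8) by $h$ and average. Using $hv\le0$ and Lemma 2, we obtain

$$
pV=\langle hv\rangle+\langle h\,\mathcal RA\rangle\le p\Psi.\qquad\blacksquare
$$

#### STEP 3

In this step only, take $f_u+f_{fw}/2$ as the unit of force. The unit of velocity becomes

$$
c'=c\sqrt{1+\rho/(2\eta)},
$$

and $a,b$ denote the friction forces in the new unit. We still have $|d_i|,|\sigma_i|\le1$. By (1), $|\dot v_i|\le2$ almost everywhere on $\{v_i>0\}$. Hence $y_i=(v_i)_+$ is Lipschitz with constant $2$.

Reflect the chain into a ring of $2N$ pieces by setting $d_0=d_N=0$ and

$$
(v,h)_{2N+1-i}=(v,h)_i,\qquad (d,\sigma)_{2N-i}=-(d,\sigma)_i.
$$

Let $\Lambda(s)=(1-|s|)_+$ and $B(s)=\int_{s-1}^s\Lambda$. Define fields on $\mathbb T$ by

$$
v=\sum_iv_i\Lambda(s-i),\qquad
h=\sum_ih_i\Lambda(s-i),\qquad
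\sigma=\sum_i\sigma_iB(s-i),
$$

and by $d=d_i$ for $i<s<i+1$. The integer translates of $\Lambda$, and those of $B$, are nonnegative and sum to one. Also $B'(s)=\Lambda(s)-\Lambda(s-1)$. So these fields satisfy the hypotheses of Lemma 1, with $\langle v\rangle=V$.

Interpolation destroys the inequality $hv\le0$, because an anchored piece can have a fast neighbor. The next lemma supplies a replacement for $h$. It uses the facts that a piece needs time to leave rest, and that the excursion bound limits how long a neighbor can remain faster.

**Lemma 3.** *There is a bounded $H\ge0$ on $\mathbb T$ such that*

$$
\langle H\rangle=p,\qquad \langle Hv\rangle\le\langle H(1-H)\rangle, \tag{12}
$$

*and, for every $\psi\in H^1(\mathbb T)$,*

$$
|\langle(H-h)\psi\rangle|^2\le\frac p5\,\langle|\nabla\psi|^2\rangle. \tag{13}
$$

*Proof.* We work on one strip $i<s<i+1$. At times when $y_i=y_{i+1}$, put $H=h$. At such times either $h=0$ or $v\le0$, so $H(v+H-1)\le0$.

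*Division of the remaining times.* Put $q=|y_{i+1}-y_i|$. On each component of $\{q>0\}$, the derivative $\dot d_i$ has constant sign and $|\dot d_i|\ge q$. Since $d_i$ is periodic, the component is not the whole time circle. It is therefore an interval, $q$ vanishes at its ends, and $\int q\le2$ over it.

Split each component into two intervals, each with $\int q\le1$. If either is longer than $2$, subdivide it into intervals with lengths in $[1,2]$. Every resulting interval $I$ satisfies

$$
|I|\le2,\qquad D:=\int_Iq\,dt\le1.
$$

In addition, either $|I|\ge1$ or $q$ vanishes at an endpoint of $I$.

Fix such an $I$. Let $y$ be the smaller of $y_i,y_{i+1}$, and let $\hat h$ be the anchoring weight of that piece. Let $\theta\in[0,1]$ be the distance from that piece in the coordinate $s$. The other piece moves forward, so

$$
h=(1-\theta)\hat h,\qquad v\le y+\theta q,\qquad \hat hy=0.
$$

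Put

$$
\mu=\int_I\hat h\,dt,\qquad n=\int_I(1-\hat h)\,dt.
$$

If $\mu=0$, take $H=0$ on this rectangle. Assume now that $\mu>0$.

*A bound on $D$.* Since $\dot y=0$ almost everywhere on $\{y=0\}$, we have

$$
|\dot y|\le2(1-\hat h),\qquad |\dot q|\le2(2-\hat h). \tag{14}
$$

We claim that

$$
D\le\mu+2n. \tag{15}
$$

If $|I|\ge1$, this follows from $D\le1\le\mu+n$. Otherwise, let $\tau(t)$ be the integral of $2-\hat h$ over the interval between $t$ and an endpoint where $q=0$. Then $q\le2\tau$ and $|\dot\tau|\ge1$, so $D\le(\mu+2n)^2$. Since $D\le1$, we get $D\le\sqrt D\le\mu+2n$.

*Definition of $H$.* Put $\nu=\min(n,\frac13)$. Choose $t_0\in I$ with $y(t_0)=0$, and an interval $I'\subset I$ containing $t_0$ with $\int_{I'}(1-\hat h)=\nu$. Let $\omega=1$ on $I'$ and $\omega=\hat h$ elsewhere. By (14), $y(t)\le2\big|\int_{t_0}^t(1-\hat h)\big|$. Integrating on each side of $t_0$ gives

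$$
\int_I\omega=\mu+\nu,\qquad \int_I\omega y=\int_{I'}(1-\hat h)y\le\nu^2.
$$

Let $w=\frac23$ if $n\ge\frac13$, and $w=1$ otherwise. The function $\pi_w(\theta)=\frac2w(1-\theta/w)_+$ satisfies

$$
\int_0^1\pi_w=1,\qquad \int_0^1\theta\pi_w=\frac w3,\qquad \int_0^1\pi_w^2=\frac4{3w}.
$$

Define

$$
H(\theta,t)=\tfrac12g(t)\pi_w(\theta),\qquad g=\frac{\mu\,\omega}{\mu+\nu}.
$$

Then $0\le H\le\frac32$. Both $H$ and $h$ have integral $\mu/2$ over $[0,1]\times I$. Using $0\le\omega\le1$, we find

$$
\iint H(v+H-1)\le\frac{\mu}{2(\mu+\nu)}
\left[\nu^2+\frac{wD}3+\frac{2\mu}{3w}-\mu-\nu\right].
$$

If $n\ge\frac13$, the bracket equals $\frac29(D-1)\le0$. If $n<\frac13$, then (15) bounds it by $n^2-n/3\le0$. Summing over all intervals and strips proves (12).

*Comparison with $h$.* On the same rectangle, $H-h=\partial_tP+\partial_\theta Q$, where

$$
P=\tfrac12\pi_w(\theta)G(t),\qquad G(t)=\int_{\inf I}^t(g-\hat h),\qquad
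Q=\tfrac12\hat h(t)\big[(1-\theta)^2-(1-\theta/w)_+^2\big].
$$

Here $P$ vanishes at both ends of $I$, and $Q$ vanishes at $\theta=0,1$. The function

$$
g-\hat h=\frac{\mu(\omega-\hat h)-\nu\hat h}{\mu+\nu}
$$

is a difference of two nonnegative functions, each with integral $\mu\nu/(\mu+\nu)$. Hence $G^2\le\mu\nu/4\le\mu/12$. The bracket in $Q$ lies in $[0,\frac15]$. Since $|I|\le2$ and $\int\pi_w^2\le2$,

$$
\iint(P^2+Q^2)\le\frac\mu{12}+\frac\mu{100}\le\frac15\iint h.
$$

For smooth $\psi$, integrate by parts on each rectangle, sum, and apply the Cauchy–Schwarz inequality. This proves (13), which extends to $H^1$ by density. $\blacksquare$

*Proof of Theorem 1(a).* Multiply (8) by $H$ and average. Using $\langle hr\rangle=0$, and then (9), (12) and (13), we get

$$
pV=\langle Hv\rangle+\langle H\,\mathcal RA\rangle-\langle(H-h)r\rangle
\le p\Psi+\sqrt{pab/5}.
$$

Since $ab/p=b(a+b)\le2b^2$, the velocity in the original units satisfies

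$$
V\le c'\Psi+\sqrt{2/5}\;c'b.
$$

We have $c'b\le c/\eta$ and $c'\le c(1+\rho/(4\eta))$. Also $\rho\Psi\le\rho/(2p)\le1$. Therefore

$$
V\le c\Psi+\left(\tfrac14+\sqrt{2/5}\right)\frac c\eta
\le c\left(\Psi+\frac1\eta\right).\qquad\blacksquare
$$

#### STEP 4

We return to the units with $f_u=1$. Without friction, any potential $\varphi$ and any constant $\lambda$ give a solution

$$
d=\varphi_{ss},\qquad \sigma=\varphi_{tt},\qquad v=\lambda+\varphi_{st}.
$$

We seek one with $\lambda$ close to $\Psi$ in which more than a fraction $p$ of the body is at rest. Write $S\varphi=(\varphi_{ss},\varphi_{tt},\varphi_{st})$. The basic operation is the standard lamination step.

**Lemma 4.** *Let $\Omega\subset\mathbb R^2$ be bounded and open, let $\kappa=\pm1$, and let $j,k,\delta>0$. There are $\psi\in C_c^\infty(\Omega)$ and an open set $\Omega'\subset\Omega$ such that:*

1. *$S\psi$ is everywhere within $\delta$ of the segment $\{z(\kappa,\kappa,-1):-k\le z\le j\}$;*
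2. *$S\psi=j(\kappa,\kappa,-1)$ on $\Omega'$, and $|\Omega'|\ge\big(\frac k{j+k}-\delta\big)|\Omega|$;*
3. *$\psi_{st}\ge-j$ outside a compact subset of $\Omega$ of area less than $\delta$.*

*Proof.* Take the periodic step function equal to $j$ on a fraction $k/(j+k)$ of its period and to $-k$ on the rest. It has mean zero, so a slight mollification of it is the second derivative of a smooth periodic function $g$. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, equal to $1$ on an open set $U$ of nearly full area. Set

$$
\psi=\kappa\,\omega^{-2}\chi\,g(\omega(s-\kappa t)).
$$

Then $S\psi=\chi g''\,(\kappa,\kappa,-1)+O(1/\omega)$. The error vanishes outside the compact set $\operatorname{supp}\chi\setminus U$. Take $\omega$ large, and let $\Omega'$ be the part of $U$ inside the open strips on which $g''=j$. $\blacksquare$

**Lemma 5.** *For each $\varepsilon\in(0,\frac12)$ there are $\lambda>\Psi-\varepsilon$, $\vartheta>0$, a smooth function $\Phi$, and continuous functions $\chi_1,\chi_2$ with values in $[0,1]$, all defined on $[0,1]\times\mathbb R$ with period $1$ in $t$, such that:*

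1. *$\Phi$ vanishes near $s=0$ and $s=1$;*
2. *$|\Phi_{ss}|,|\Phi_{tt}|\le1-\vartheta$ and $\lambda+\Phi_{st}\ge-\varepsilon$;*
3. *$\lambda+\Phi_{st}=0$ near $\operatorname{supp}\chi_1$, and $\chi_2=1$ near the closure of $\{\lambda+\Phi_{st}<0\}$;*
4. *$\int_0^1\chi_2\,ds<p<\int_0^1\chi_1\,ds$ for every $t$.*

*Proof.* Put $\gamma=1-\varepsilon/2$ and $\zeta=(\Psi-1)/(2n)$, where $n$ is a large integer. Start with $\varphi=0$ and the active set $\Omega=(0,1)^2$. At each stage, add the function given by Lemma 4 on the active set, and make $\Omega'$ the new active set. On the active set, $S\varphi$ is always exactly constant.

Perform moves A and B of Table I alternately, $n$ times each, and then perform move C once. If $\Psi=1$, perform only move C.

**Table I. The three moves.**

| Move | $(\kappa,j,k)$ | $S\varphi$ before | $S\varphi$ after | Area fraction retained as $\delta\to0$ |
|---|---|---|---|---|
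| A | $(1,\zeta,1)$ | $(0,0,-y)$ | $(\zeta,\zeta,-y-\zeta)$ | $1/(1+\zeta)$ |
| B | $(-1,\zeta,1-\zeta)$ | $(\zeta,\zeta,-y-\zeta)$ | $(0,0,-y-2\zeta)$ | $1-\zeta$ |
| C | $(1,\gamma,1)$ | $(0,0,1-\Psi)$ | $(\gamma,\gamma,1-\Psi-\gamma)$ | $1/(1+\gamma)$ |

As $n\to\infty$,

$$
\left(\frac{1-\zeta}{1+\zeta}\right)^n\frac1{1+\gamma}
\longrightarrow\frac{e^{1-\Psi}}{1+\gamma}=\frac{2p}{1+\gamma}>p.
$$

Fix $n$ large and then $\delta$ small. The final active set has area greater than $p$. On it, $\varphi_{st}=-\lambda_0$, where $\lambda_0=\Psi-1+\gamma$.

Along each segment used, the first two coordinates of $S\varphi$ stay in $[-1,1]$. Errors do not accumulate, because each new function is supported where the preceding error is zero. Hence

$$
|\varphi_{ss}|,|\varphi_{tt}|\le1+\delta,\qquad \varphi_{st}\ge-\lambda_0-\delta.
$$

If $\delta<\gamma$, only move C can produce $\varphi_{st}<-\lambda_0$. This happens inside a compact set of area less than $\delta$, and we take $\delta<p$.

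Divide $\varphi$ and $\lambda_0$ by $1+2\delta$, and call the new constant $\lambda$. For small $\delta$, we have $\lambda>\Psi-\varepsilon$, and properties 1 and 2 hold for $\varphi$. Choose compactly supported continuous functions $\chi_1^0,\chi_2^0$ on the open square, with values in $[0,1]$, that satisfy property 3 and

$$
\iint\chi_2^0<p<\iint\chi_1^0.
$$

Extend all three functions periodically in $t$.

To obtain these inequalities at every time, place $K$ copies side by side with staggered phases:

$$
\Phi(s,t)=K^{-2}\varphi(Ks-l,\,Kt+l/K),\qquad \frac lK\le s\le\frac{l+1}K,
$$

for $l=0,\dots,K-1$. Define $\chi_1,\chi_2$ in the same way, without the factor $K^{-2}$. Properties 1–3 are preserved. Each integral $\int_0^1\chi_i(s,t)\,ds$ is a Riemann sum that converges to $\iint\chi_i^0$, uniformly in $t$. Property 4 therefore holds for large $K$. $\blacksquare$

#### STEP 5

*Proof of Theorem 1(b).* For a chain of $M$ pieces, put

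$$
\varphi_i(t)=M^2\Phi(i/M,t/M),\qquad x_i=\lambda t+\varphi_i-\varphi_{i-1}.
$$

The stretch $d_i=\varphi_{i+1}-2\varphi_i+\varphi_{i-1}$ is a weighted average of $\Phi_{ss}$, so $|d_i|\le1$. The velocity $v_i(t)$ is the average of $\lambda+\Phi_{st}(\cdot,t/M)$ over $[(i-1)/M,i/M]$. In particular, $v_i\ge-\varepsilon$.

By property 3 and compactness, the following hold for all large $M$ and all $t$:

- if $\chi_1(i/M,t/M)>0$, then $v_i(t)=0$;
- if $v_i(t)<0$, then $\chi_2(i/M,t/M)=1$.

Let $n_0(t)$ count the pieces at rest, and let $n_-(t)$ count those moving backward. Property 4 and the uniform convergence of Riemann sums give an $M_0$ such that

$$
n_-(t)<pM<n_0(t)\qquad\text{for all }M\ge M_0\text{ and all }t.
$$

Give each resting piece the weight $h_i=(pM-n_-)/n_0\in[0,1]$. The other weights are prescribed by (3). Then $\sum_if_i=0$ at every time. Define

$$
\sigma_i=\ddot\varphi_i-\sum_{j=1}^if_j.
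$$

Equation (1) now holds exactly, including $\sigma_0=\sigma_M=0$. Since $|f_j|\le b=1/\eta$,

$$
|\sigma_i|\le1-\vartheta+M/\eta.
$$

Thus we have a gait with $V=\lambda$ whenever $\eta\ge M/\vartheta$.

By property 1, we may increase $M_0$ so that both end pieces have constant velocity $\lambda$. Divide any chain with $N\ge M_0$ into consecutive groups with sizes in $[M_0,2M_0)$. Run the gait above in each group, and use zero force between groups. The connecting actuators keep constant length. Each group has an integer period, so there is a common period. This gives a gait with $V=\lambda$ for $N\ge M_0$ and $\eta\ge2M_0/\vartheta$.

Finally, (5) and $\lambda>\frac12$ give

$$
\frac W{NaX}\le1+\frac{\varepsilon}{p\lambda}\le1+\frac{2\varepsilon}p.
$$

Applying the construction with $p\varepsilon/2$ in place of $\varepsilon$ proves (6). $\blacksquare$

*Lower bound in Theorem 2.* Divide the body into equal intervals of length $\ell\le\vartheta/b$. On each interval, with $s$ measured from its left end, put

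$$
x=\lambda t+\ell\,\Phi_s(s/\ell,t/\ell).
$$

At each time, less than a fraction $p$ of the interval moves backward, and more than a fraction $p$ is at rest. As above, choose $h$ on the resting set so that $\int_0^\ell f\,ds=0$. Then

$$
\sigma=\Phi_{tt}(s/\ell,t/\ell)-\int_0^sf(s',t)\,ds'
$$

vanishes at both ends of the interval, and (2)–(4) hold. The intervals join into a gait with $V=\lambda$ and $v\ge-\varepsilon$. The work is estimated as for the chain. $\blacksquare$

### D. Solution to the second problem

This calculation is the counterpart, for our model, of the wave optimization in [5].

*Proof of Theorem 3.* Averaging the equation of motion shows that $h$ has mean $p$. So $v\le0$ on a set of positive measure. If $w=0$, then $v_s=d_t=0$, and hence $V\le0$. Otherwise, after reflecting $s$ if necessary, assume $w>0$. In the variable $z=s-wt$, the equations become

$$
(v+wd)'=0,\qquad (wv+\sigma)'=-f.
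$$

The first equation and $|d|\le1$ give $v\le2w$.

The second equation shows that $R=wv+\sigma$ has a periodic Lipschitz representative. Every right neighborhood of a maximum point of $R$ meets $\{v\le0\}$ in positive measure, since otherwise $R'=a>0$ there. On that set, $R\le\sigma\le1$. Hence $\max R\le1$, and $wv=R-\sigma\le2$.

Together these bounds give $v\le2\min(w,1/w)\le2$. By (3), $v\le2(1-h)$, so

$$
V\le2(1-p)=\frac2{1+\rho}.
$$

To approach this value, take $w=1$ and $0<\gamma<1$. Let $(v,f)=(0,b)$ on a fraction $p$ of the wavelength, and $(v,f)=(2\gamma,-a)$ on the rest. Put $d=\gamma-v$ and $\sigma=\gamma-v-\int_0^zf$. A sufficiently short wavelength ensures (4), and $V=2\gamma(1-p)$.

With $\xi=1/(2p)\ge1$, the wave limit is $2-1/\xi$, whereas $\Psi=1+\ln\xi$. The remaining claims follow because $\ln\xi>1-1/\xi$ for $\xi>1$ and $\ln\xi\to\infty$. $\blacksquare$

## IV. Numerical example

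Table II evaluates the limits in Theorems 2 and 3.

**Table II. Top speed of the continuous worm, in units of $c$.**

| $\rho$ | 1 | 0.5 | 0.1 | 0.01 |
|---|---|---|---|---|
| Travelling waves | 1 | 1.333 | 1.818 | 1.980 |
| All gaits | 1 | 1.405 | 2.705 | 4.922 |

The simulation in [1] uses $m=1$, $f_{fw}=0.1$, $f_{bw}=1$, $f_u=5$ and $L=32.261$, which give $c\approx8.98$. No chain built from these parts has a gait faster than $26.1$, whatever its length. The corresponding continuous worm has speed limit about $24.3$, while its travelling waves are limited to about $16.3$.

## V. Conclusion

Under force and excursion bounds, the speed limit over all periodic gaits is $c\Psi$. This is exact for the continuous worm and asymptotically exact for long chains with strong actuators. In these settings speed and economy do not conflict: the same gaits approach the top speed and the least net work per unit distance. For $f_{fw}\le f_{bw}$, travelling waves of the continuous worm approach the speed limit only when the friction is symmetric.

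## VI. Discussion

A constant backward load $g$ per unit of body, such as gravity on a slope, replaces $(f_{fw},f_{bw})$ by $(f_{fw}+g,f_{bw}-g)$. For $0\le g\le(f_{bw}-f_{fw})/2$, Theorem 2 therefore gives the load–velocity law

$$
\sup V=c\left(1+\ln\frac{f_{fw}+f_{bw}}{2(f_{fw}+g)}\right).
$$

Our gaits use widely separated wavelengths and rapidly varying forces. We have not estimated $N_0$ or $\eta_0$, and we have not studied the stability of these gaits. A bound on the rate of change of tension, as considered in [5], would define a different problem. The exact optimum for a fixed finite chain, the necessity of the term $1/\eta$, and the case $f_{fw}>f_{bw}$ are not settled here.

## References

[1] N. P. Hyun and E. Verriest, "Optimal periodic locomotion for a two piece worm with an asymmetric dry friction model," arXiv:1710.08546, 2017.

[2] F. L. Chernousko, "The optimum rectilinear motion of a two-mass system," *J. Appl. Math. Mech.*, vol. 66, 2002.

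[3] K. Zimmermann, I. Zeidis, and C. Behn, *Mechanics of Terrestrial Locomotion*. Springer, 2009.

[4] T. Yu. Figurina, "Optimal control of system of material points in a straight line with dry friction," *J. Comput. Syst. Sci. Int.*, vol. 54, 2015.

[5] J. B. Keller and M. S. Falkovitz, "Crawling of worms," *J. Theor. Biol.*, vol. 104, pp. 417–442, 1983.

[6] H. Fang, S. Li, K. W. Wang, and J. Xu, "Phase coordination and phase–velocity relationship in metameric robot locomotion," *Bioinspir. Biomim.*, vol. 10, 066006, 2015.

[7] D. Agostinelli, F. Alouges, and A. DeSimone, "Peristaltic waves as optimal gaits in metameric bio-inspired robots," *Front. Robot. AI*, vol. 5, 99, 2018.

[8] D. L. Burkholder, "Boundary value problems and sharp inequalities for martingale transforms," *Ann. Probab.*, vol. 12, pp. 647–702, 1984.

[9] V. Vasyunin and A. Volberg, "Sharp constants in the classical weak form of the John–Nirenberg inequality," arXiv:1204.1782, 2012.

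[10] R. Bañuelos and A. Osękowski, "On Astala's theorem for martingales and Fourier multipliers," arXiv:1306.3659, 2013.

[11] R. Bañuelos and P. J. Méndez-Hernández, "Space-time Brownian motion and the Beurling–Ahlfors transform," *Indiana Univ. Math. J.*, vol. 52, 2003.

[12] N. Boros, L. Székelyhidi Jr., and A. Volberg, "Laminates meet Burkholder functions," arXiv:1109.4865, 2011.

[13] K. Domelevo, A. Osękowski, and S. Petermichl, "Various sharp estimates for semi-discrete Riesz transforms of the second order," arXiv:1701.04106, 2017.
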